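\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Optimality of Constant Pseudo Means for Mean-Variance Optimization in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The steady-state variance of a Markov decision process (MDP) can be obtained by centering the rewards at their long-run mean, or by centering each reward at its own mean. The two quantities agree for stationary policies, and Xia and Ma optimize them globally by searching for one constant pseudo mean. Under the second definition, a pseudo mean that varies with time can do better. In this paper, we characterize the set of risk weights at which a constant pseudo mean remains optimal. For aperiodic unichain MDPs with rational data, the possible sets are exactly the finite unions of closed intervals that contain zero and have lower semicomputable left endpoints and upper semicomputable right endpoints. All these sets occur with a fixed number of states, three reward values, and arbitrarily fast mixing. In particular, there is one MDP with two actions in which stationary policies cease to be optimal at a noncomputable weight, although the optimal value is computable to any accuracy. We also solve an example with two states and two actions. For uncountably many weights, no finite-memory policy is optimal in this example.
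\end{abstract}

\section{Introduction}\label{sec_intro}

The mean-variance criterion of \citet{Markowitz52} measures risk by the squared deviation of a reward from its mean. When rewards arrive over many periods, one has to decide which mean to use. Centering at the long-run mean penalizes all fluctuations, including those scheduled in advance. Centering the reward of each period at its own mean penalizes only the uncertain ones. We call the time average of these per-period variances the \emph{stagewise variance}.

The literature on undiscounted Markov decision processes (MDPs) mostly uses the first centering. Mathematical programming formulations were given by \citet{Filar89}, \citet{Chung94} and \citet{Sobel94}, and complexity bounds by \citet{Brazdil17}. \citet{Xia16,Xia20} replaced the unknown mean by a parameter, called the pseudo mean, and obtained local optima. \citet{XiaMa23} optimized this parameter globally. They work with stationary policies and describe the steady-state variance both as a long-run squared deviation and as the limit of the per-period variance. This suggests a question. If risk is measured period by period, at which risk weights is their solution still optimal among all policies? Equivalently, when is nothing gained by letting the pseudo mean vary with time?

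Per-period criteria have been studied in other settings. \citet{Filar89} considered a discounted stagewise variance, and \citet{Cacciamani26} recently used time-dependent centers in reinforcement learning. For maximizing the time average of per-period conditional value at risk, \citet{XiaYuGlynn23} proved that stationary randomized policies are optimal in aperiodic unichain MDPs. In contrast, nonstationary solutions can beat stationary ones in mean-field control \citep{Masoero19}. These works do not determine the weights at which stationarity is lost.

Another related line of research concerns computability. Long-run average problems are undecidable when the controller cannot observe the state \citep{Madani03}. Under ergodicity their values can be approximated, but exact comparison with a threshold remains undecidable \citep{Chatterjee24}. Noncomputable phase diagrams and critical parameters have been constructed for quantum lattice models \citep{Bausch21,Purcell24}. \citet{Hochman10} characterized the entropies of multidimensional shifts of finite type by semicomputability, and our main theorem has a similar form. Our model, however, is a finite and fully observed MDP.

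In this paper, we give a necessary and sufficient condition for a set of weights to be the set on which a constant pseudo mean is optimal in some MDP with rational data (Theorem~\ref{thm_main}). Necessity follows from an approximation by periodic pseudo means. For sufficiency, we design rewards for which the variance penalty makes it unprofitable to react to the state. The controller then chooses a fixed sequence of actions, and we use this sequence to test solutions of a Diophantine equation. As a consequence, the optimality of stationary policies is undecidable even when the MDP is fixed and the weight is the only input. We also show that two states and two actions can already require infinite memory (Theorem~\ref{thm_example}). As far as we know, these results are new.

Section~\ref{sec_model} formulates the problem, and Section~\ref{sec_main} proves the characterization. Section~\ref{sec_example} solves the two-state example. Section~\ref{sec_conclusion} concludes.

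\section{Problem Formulation}\label{sec_model}

Let $\mathcal M=\langle\mathcal S,\mathcal A,\mathcal P,\bm r\rangle$ be a finite MDP with $S$ states, transition probabilities $p(i'|i,a)$ and rewards $r(i,a)\in[\underline r,\overline r]$. Put $R:=\overline r-\underline r$. We call $\mathcal M$ \emph{rational} if its probabilities and rewards are rational numbers. Let $\mathcal D$ be the set of stationary deterministic policies and $\mathcal U$ the set of all history-dependent randomized policies. We assume throughout that the transition matrix $\bm P^d$ of every $d\in\mathcal D$ is unichain and aperiodic.

For $u\in\mathcal U$, the mean and variance in period $t$ are
\[
\mu_t:=\E^u[r(X_t,A_t)],\qquad \sigma_t:=\Var^u[r(X_t,A_t)].
\]
Under $d\in\mathcal D$, they converge to the steady-state mean $\mu^d$ and variance $\sigma^d$. For a risk weight $\beta\ge0$, \citet{XiaMa23} solve
\[
\text{(P0):}\qquad \eta^*(\beta)=\min_{d\in\mathcal D}\eta^d(\beta),\qquad \eta^d(\beta):=\beta\sigma^d-\mu^d.
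\]
The \emph{stagewise mean-variance problem} is
\[
\text{(P1):}\qquad J^*(\beta)=\inf_{u\in\mathcal U}J^u(\beta),\qquad
J^u(\beta):=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}(\beta\sigma_t-\mu_t).
\]
Since $J^d=\eta^d$ for $d\in\mathcal D$, we have $J^*\le\eta^*$. Our object of study is the \emph{stationarity set}
\[
\mathcal W(\mathcal M):=\{\beta\ge0: J^*(\beta)=\eta^*(\beta)\}.
\]
It contains $0$, since (P1) is then a standard average-reward problem.

For a \emph{pseudo mean} $y$, define the pseudo cost $c_y(i,a):=\beta(r(i,a)-y)^2-r(i,a)$. Expanding the square gives the identity of \citet{Xia16}, applied to a single period:
\begin{equation}\label{eq_pseudo}
\E^u[c_y(X_t,A_t)]=\beta\sigma_t-\mu_t+\beta(y-\mu_t)^2.
\end{equation}
Thus (P0) minimizes the average pseudo cost over policies and constants $y$, whereas (P1) minimizes it over policies and sequences $(y_t)$. So $\mathcal W(\mathcal M)$ is the set of weights at which a constant pseudo mean is optimal.

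A set is \emph{enumerable} if an algorithm can list its elements. A real number $x$ is \emph{upper semicomputable} if the set of rationals larger than $x$ is enumerable, and \emph{lower semicomputable} if the set of rationals smaller than $x$ is enumerable. It is computable exactly when it is both. We call a subset of $[0,\infty)$ \emph{admissible} if it has the form
\[
I_0\cup I_1\cup\dots\cup I_m,\qquad 0\in I_0,
\]
where the $I_j$ are disjoint nonempty closed intervals in increasing order, every left endpoint $\underline\beta_j$ is lower semicomputable, and every finite right endpoint $\overline\beta_j$ is upper semicomputable. An interval may be a single point, and $I_m$ may be unbounded.

\section{Main Results}\label{sec_main}

We first approximate (P1) by periodic pseudo means. For $\bm y\in[\underline r,\overline r]^T$, let $V^{\bm y}(i)$ be the optimal value, from state $i$, of the standard $T$-period MDP with costs $c_{y_0},\dots,c_{y_{T-1}}$. Define
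\[
v_T(\beta):=\min_{\bm y}\min_{i\in\mathcal S}V^{\bm y}(i).
\]
By \eqref{eq_pseudo}, this is the minimum of $\sum_{t<T}(\beta\sigma_t-\mu_t)$ over the initial state and the finitely many sequences of $T$ deterministic decision rules. Hence $v_T$ is concave and piecewise linear. If $\mathcal M$ is rational, its pieces have rational coefficients that can be computed exactly.

\begin{lemma}[Periodic bilevel MDP]\label{lem_periodic}
There is a constant $H$, computable from $\mathcal P$ when $\mathcal M$ is rational, such that for all $T\ge1$, all $\beta\ge0$ and every initial distribution,
\begin{equation}\label{eq_sandwich}
\frac{v_T(\beta)}T\le J^*(\beta)\le\frac{v_T(\beta)+(\beta R^2+R)H}T.
\end{equation}
Some deterministic $T$-periodic policy satisfies the upper bound. In particular, $J^*$ is concave, continuous and independent of the initial distribution.
\end{lemma}

\begin{proof}
Given any policy, take $y_t=\mu_t$. By \eqref{eq_pseudo}, each block of $T$ periods costs at least $v_T$. This gives the lower bound.

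For the upper bound, consider the chain obtained by choosing actions uniformly at random. Its transition graph contains that of every $d\in\mathcal D$. It therefore has a unique closed class $\mathcal C$, which is aperiodic and closed under all actions. Choose $n\ge S$ and $p_1>0$ such that its $n$-step probability of going from any state to any given state of $\mathcal C$ is at least $p_1$.

Starting with $\mathcal C$, repeatedly add the states at which every action can lead into the current set. This process exhausts $\mathcal S$, since otherwise some $d$ would keep the remaining states closed and have two recurrent classes. Hence every policy reaches $\mathcal C$ within $S$ steps with probability at least $p_2^S$, where $p_2$ is the smallest positive transition probability. Put $H:=n/(p_1p_2^S)$.

Let $(\bm y,i^*)$ attain $v_T$, and let $d_0,\dots,d_{T-1}$ be optimal rules for $\bm y$ given by dynamic programming. A controller starting at $i$ can simulate an independent process that starts at $i^*$ and uses these rules. It plays uniformly at random until the two processes meet, and uses the rules afterwards. In every $n$ steps they meet with conditional probability at least $p_1p_2^S$, so the expected number of periods before meeting is at most $H$. Their costs differ by at most $\beta R^2+R$ in each such period, and their expected costs after meeting are equal. Thus $V^{\bm y}(i)\le v_T+(\beta R^2+R)H$ for every $i$. Repeating the $T$ rules periodically and using \eqref{eq_pseudo} gives the upper bound.

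The last claims hold because $v_T/T\to J^*$ uniformly on bounded intervals.
\end{proof}

So the optimal value of a rational MDP can be computed to any accuracy. Lemma~\ref{lem_periodic} also restricts the shape of the stationarity set.

\begin{lemma}[Critical weights]\label{lem_necessary}
If $\mathcal M$ is rational, then $\mathcal W(\mathcal M)$ is admissible.
\end{lemma}

\begin{proof}
For each $d$, the function $\eta^d-J^*$ is nonnegative, convex and continuous. Its zero set is empty or a closed interval, and $\mathcal W(\mathcal M)$ is the union of these finitely many sets.

A compact interval in $[0,\infty)$ is disjoint from $\mathcal W(\mathcal M)$ if and only if, for some $T$, the upper bound in \eqref{eq_sandwich} is below $\eta^*$ on the whole interval. For rational endpoints and a given $T$, this can be decided by comparing two rational piecewise linear functions. Hence the rational compact intervals disjoint from $\mathcal W(\mathcal M)$ are enumerable.

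Let $\overline\beta$ be the finite right endpoint of a component, and fix a rational $\lambda$ in the gap following it. A rational $x\in[0,\lambda]$ exceeds $\overline\beta$ exactly when $[x,\lambda]$ is disjoint from $\mathcal W(\mathcal M)$. So $\overline\beta$ is upper semicomputable. The argument for a positive left endpoint is symmetric.
\end{proof}

Membership in $\mathcal W(\mathcal M)$ can sometimes be certified with the advantage function. Fix $d\in\mathcal D$ with reward vector $\bm r^d$, let $h$ solve the Poisson equation of $d$ for the cost $c_{\mu^d}$, and put
\[
\tilde A^d(i,a):=c_{\mu^d}(i,a)+\sum_{i'}p(i'|i,a)h(i')-h(i)-\eta^d.
\]
With $h_k:=(\bm P^d)^k\bm r^d$, define
\[
\chi_0(i,a):=r(i,a)-h_0(i),\qquad
\chi_k(i,a):=\sum_{i'}p(i'|i,a)h_{k-1}(i')-h_k(i)\quad(k\ge1).
\]
This is the effect of one deviation from $d$ on the mean reward $k$ periods later. The sum $\Lambda(i,a):=\sum_{k\ge0}|\chi_k(i,a)|$ is finite, because $h_k(i)\to\mu^d$ geometrically.

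\begin{lemma}[Policy dominance]\label{lem_dominance}
If $\tilde A^d(i,a)\ge\beta R\Lambda(i,a)$ for all $(i,a)$, then $d$ is optimal for (P1).
\end{lemma}

\begin{proof}
By \eqref{eq_pseudo} and telescoping, every policy $u$ satisfies
\[
J^u-\eta^d=\limsup_{T\to\infty}\frac1T\sum_{t<T}\big\{\E\tilde A^d(X_t,A_t)-\beta(\mu_t-\mu^d)^2\big\}.
\]
Telescoping also gives $\mu_t=\sum_{k=0}^t\E\chi_k(X_{t-k},A_{t-k})+\E h_t(X_0)$. Since $|\mu_t-\mu^d|\le R$, we obtain
\[
\sum_{t<T}(\mu_t-\mu^d)^2\le R\sum_{t<T}\E\Lambda(X_t,A_t)+O(1).
\]
Therefore $J^u\ge\eta^d$.
\end{proof}

\noindent\textbf{Remark~1.} Both sides of this condition are affine in $\beta$ and vanish for $a=d(i)$. If all other actions have positive advantage at $\beta=0$, then $\mathcal W(\mathcal M)$ contains all sufficiently small weights.

\medskip
We now turn to the converse of Lemma~\ref{lem_necessary}. We use the theorem of Davis, Putnam, Robinson and Matiyasevich in its universal form \citep{Matiyasevich93}.

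\begin{quote}
There are absolute constants $K$ and $M$ with the following property. From an algorithm enumerating a set $E$ of quadruples of positive integers, one can compute an integer polynomial $D(n_1,\dots,n_K)$ of degree at most $M$ such that a quadruple $(n_1,\dots,n_4)$ of positive integers lies in $E$ if and only if $D(\bm n)=0$ for some positive integers $n_5,\dots,n_K$.
\end{quote}

Fix a rational $\delta\in(0,1/2]$. A \emph{tester} consists of a finite set $\mathcal Q$, an initial state $q_0$, and rational stochastic matrices $\bm K_0,\bm K_1$ on $\mathcal Q$. On input $a\in\{0,1\}$, it resets to $q_0$ with probability $1-\delta$ and otherwise moves according to $\bm K_a$. Given outputs $f_j,g_j:\mathcal Q\times\{0,1\}\to[-1,1]$ and a fixed input sequence $w=(w_t)_{t\ge0}$, with $w_{-1}:=0$, write
\[
F^j_t(w):=\E f_j(q_t,w_t),\qquad G^j_t(w):=\E g_j(q_t,w_t).
\]
We call $w$ \emph{sparse} if it has no two consecutive ones.

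The next lemma combines classical devices: the evaluation of polynomials by weighted automata \citep{Salomaa78}, their conversion to stochastic automata \citep{Turakainen69}, and the use of a squared polynomial to neutralize non-solutions \citep{Putnam60}.

\begin{lemma}[Testing a weight]\label{lem_tester}
Let $I_0\cup\dots\cup I_m$ be admissible and let $N\ge1$ be an integer. There is a tester, with a number of states that is an absolute constant, and there are rational outputs $f_j,g_j$, $0\le j\le m$, with the following properties.
\begin{enumerate}
\item[(a)] $f_0\ge0$. On the all-zero input, all outputs vanish almost surely.
\item[(b)] $F^j_t(w)=0$ whenever $w_t\ne w_{t-1}$.
\item[(c)] If $\beta\in I_j$ and $\beta\ge1/N$, then $F^j_t(w)+\beta G^j_t(w)-\beta F^j_t(w)^2\ge0$ for all $w$ and $t$.
\item[(d)] If $\beta\ge0$ and $\beta\notin I_j$, then $F^j_t(w)+\beta G^j_t(w)$ has a negative long-run average for some sparse periodic $w$.
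\end{enumerate}
\end{lemma}

\begin{proof}
Consider the integer lines that are positive on $I_j$:
\[
E_j:=\{(k,l)\in\mathbb Z^2: k+\beta l>0\text{ for all }\beta\in I_j\}.
\]
The condition reads $k/|l|>\overline\beta_j$ if $l<0$, $k>0$ if $l=0$, and $-k/l<\underline\beta_j$ if $l>0$. So $E_j$ is enumerable. Each of its elements can be written with positive integers as
\[
k=n_1-jn_2,\qquad l=n_3-n_4.
\]
For $j=0$ this uses $0\in I_0$, which forces $k>0$. Let $D_j$ be a polynomial representing the quadruples for which $(k,l)\in E_j$, and define
\[
\hat f_j(\bm n):=k,\qquad \hat g_j(\bm n):=1+l+(l^2+Nk^2)D_j(\bm n)^2.
\]
If $\beta\in I_j$ and $\beta\ge1/N$, then for all positive integer vectors $\bm n$,
\begin{equation}\label{eq_poly}
\hat f_j(\bm n)+\beta(\hat g_j(\bm n)-1)\ge0.
\end{equation}
Indeed, if $D_j(\bm n)=0$, the left side is $k+\beta l>0$. Otherwise it is at least $k+k^2+\beta(l+l^2)\ge0$.

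If $\beta\notin I_j$, a rational separating $\beta$ from $I_j$ gives $(k,l)\in E_j$ with $k+\beta l<0$. After multiplying the pair by a large integer, we have $k+\beta(l+1)<0$. Hence
\begin{equation}\label{eq_witness}
\hat f_j(\bm n)+\beta\hat g_j(\bm n)<0\quad\text{for some }\bm n.
\end{equation}

Encode $\bm n$ by the word
\[
x(\bm n):=101\;0^{n_1+1}1\;0^{n_2+1}1\cdots0^{n_K+1}1\;00.
\]
Take a deterministic automaton that recognizes these words and keeps track of the current block. In each block $0^{n_s+1}$, it marks every zero except the first. Attach $K$ counters, initially zero, with values in $\{0,\dots,2M+2\}$, and add an absorbing dead state. On each letter, update the automaton and toss a fair coin. On heads, leave the counters unchanged. On tails, increase counter $s$ if the letter is a marked zero of block $s$ and that counter is not full, and otherwise move to the dead state. This defines $\mathcal Q$, $q_0$, $\bm K_0$ and $\bm K_1$.

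After reading $x(\bm n)$ without resets, the probability of accepting with counters $(i_1,\dots,i_K)$ is
\[
2^{-|x(\bm n)|}\prod_{s=1}^K\binom{n_s}{i_s}.
\]
These products of binomial coefficients span all polynomials of degree at most $2M+2$. Weight each accepting state by $\kappa$ times the corresponding coefficient of $\hat f_j$, and all other states by zero. Let $f_j(q,a)$ be the expected weight of the $\bm K_a$-successor of $q$. Define $g_j$ from $\hat g_j$ in the same way. Here $\kappa\le(m+1)^{-2}$ is a positive rational small enough to put all weights in $[-1,1]$. Property (a) holds because $\hat f_0=\binom{n_1}1$ and no all-zero word is accepted.

Every code word starts with a one and contains exactly $K+2$ ones. So at most one suffix of $w_0\cdots w_t$ is a code word. Condition on the time of the last reset. If there is no such suffix, then $F^j_t(w)=G^j_t(w)=0$. If the suffix is $x=x(\bm n)$, then
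\[
\big(F^j_t(w),G^j_t(w)\big)=\omega\big(\hat f_j(\bm n),\hat g_j(\bm n)\big),\qquad
\omega=(1-\delta)\delta^{|x|-1}\kappa2^{-|x|},
\]
where the factor $1-\delta$ is omitted if $x$ starts at time $0$.

Property (b) follows since $x$ ends with $00$. We have $|\hat f_j(\bm n)|\le(m+1)|x|$ and $|x|^2\le2^{|x|}$, so $F^j_t(w)^2\le\omega$. Then (c) follows from \eqref{eq_poly}. For (d), take $\bm n$ from \eqref{eq_witness} and repeat $x(\bm n)$ forever. The resulting sequence is sparse. The block $101$ occurs only at the start of each copy, so these copies are the only code words in it. Each copy after the first contributes the same negative amount.
\end{proof}

In an MDP the controller sees the state of the tester, and could exploit this knowledge. The main step is to make such feedback unprofitable.

\begin{theorem}\label{thm_main}
A subset of $[0,\infty)$ is the stationarity set of a rational MDP if and only if it is admissible.

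Moreover, there is an absolute constant $S_0$ such that, for every rational $\delta\in(0,1/2]$, an admissible set with $m+1$ components is realized with $S_0$ states and $2(m+1)$ actions. The rewards lie in $\{-1,0,1\}$ and depend only on the state, and every transition leads to one fixed state with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem_necessary}. Let $W=I_0\cup\dots\cup I_m$ be admissible.

\emph{Step 1: Construction.}
For $1\le j\le m$, choose a rational $\lambda_j$ in the gap between $I_{j-1}$ and $I_j$. For $0\le j\le m$, put
\[
s_j:=\sum_{k=1}^j\frac1{\lambda_k},\qquad \ell_j(\beta):=j-\beta s_j.
\]
Then $\ell_j-\ell_{j-1}=1-\beta/\lambda_j$. Since $W$ is closed and contains no $\lambda_j$, there is $\gamma>0$ such that
\begin{equation}\label{eq_margin}
\ell_k(\beta)-\ell_j(\beta)\ge\gamma(1+\beta)\qquad\text{for }\beta\in I_j,\ k\ne j.
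\end{equation}
Choose $N$ so that $1/N\le\lambda_1$ if $m\ge1$, and $1/N\le\overline\beta_0$ if $\overline\beta_0>0$. Take the tester of Lemma~\ref{lem_tester}. Choose a positive integer $L$ and then a rational $\varepsilon>0$ with
\begin{equation}\label{eq_constants}
L^2\ge4mL+4N+24,\qquad \varepsilon L\le1,\qquad \varepsilon(10+8mL/\delta)\le\gamma.
\end{equation}

The states are the triples $(q,b,z)\in\mathcal Q\times\{0,1\}\times\{-1,0,1\}$, and the reward is $z$. An action is a pair $(j,a)$ of a \emph{mode} $j\in\{0,\dots,m\}$ and an \emph{input} $a\in\{0,1\}$. For such a state and action, put
\[
\xi:=L(a-b/\delta)-\varepsilon f_j(q,a),\qquad \zeta:=2L^2a+g_j(q,a).
\]
With probability $1-\delta$, the next state is $o:=(q_0,0,0)$. Otherwise it is $(q',a,z')$, where $q'$ is drawn from $\bm K_a(q,\cdot)$ and $z'$ is drawn independently with
\begin{equation}\label{eq_moments}
\delta\,\E z'=\varepsilon(\xi-j),\qquad
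\delta\,\E z'^2=\frac\delta2-\varepsilon s_j+\varepsilon^2(\zeta-2j\xi+j^2).
\end{equation}
That is, $z'=\pm1$ with probabilities $(\E z'^2\pm\E z')/2$. Both tend to $1/4$ as $\varepsilon\to0$, so we decrease $\varepsilon$ until this is a valid distribution. The MDP is rational and does not depend on $\beta$. Every $d\in\mathcal D$ is unichain and aperiodic because of the resets. By Lemma~\ref{lem_periodic}, we may start at $o$.

\emph{Step 2: The performance of an arbitrary policy.}
Let
\[
e_t:=\E a_t,\quad \Delta_t:=e_t-e_{t-1},\quad F_t:=\E f_{j_t}(q_t,a_t),\quad G_t:=\E g_{j_t}(q_t,a_t),
\]
with $e_{-1}:=0$. Since $\E b_t=\delta e_{t-1}$, we have $\E\xi_t=L\Delta_t-\varepsilon F_t$. By \eqref{eq_moments},
\begin{align*}
\mu_{t+1}&=\varepsilon L\Delta_t-\varepsilon^2F_t-\varepsilon\E j_t,\\
\sigma_{t+1}&=\frac\delta2-\varepsilon\E s_{j_t}+\varepsilon^2\big[2L^2e_t+G_t-(L\Delta_t-\varepsilon F_t)^2+\Xi_t\big],
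\end{align*}
where $\Xi_t:=\Var(j_t)-2\Cov(j_t,\xi_t)$. Define
\[
\Pi_t:=e_t(1-e_t)+e_te_{t-1},\qquad
\Phi_t:=F_t+\beta G_t-\beta\varepsilon^2F_t^2+2\beta\varepsilon L\Delta_tF_t.
\]
We have $2e_t-\Delta_t^2=2\Pi_t+e_t^2-e_{t-1}^2$. Dropping the telescoping terms gives
\begin{equation}\label{eq_performance}
J^u=\frac{\beta\delta}2+\limsup_{T\to\infty}\frac1T\sum_{t<T}
\Big\{\varepsilon\E\ell_{j_t}(\beta)+\varepsilon^2\big(2\beta L^2\Pi_t+\Phi_t+\beta\Xi_t\big)\Big\}.
\end{equation}
The nonnegative term $\Pi_t$ penalizes both random inputs and consecutive ones.

Let $d_j\in\mathcal D$ always play $(j,0)$. By (a), $\eta^{d_j}=\beta\delta/2+\varepsilon\ell_j(\beta)$. A policy with constant mode $j$ and a fixed sparse input $w$ has $\Pi_t=\Xi_t=0$. By (b), it also has $\Phi_t\le F^j_t(w)+\beta G^j_t(w)$. So (d) yields
\begin{equation}\label{eq_beaten}
J^*(\beta)<\eta^{d_j}(\beta)\qquad\text{for }\beta\notin I_j.
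\end{equation}

\emph{Step 3: The policy $d_j$ is optimal for (P1) on $I_j$.}
Suppose first that $\beta\in I_j$ and $\beta\ge1/N$. Given any policy, set $w_t=1$ if $e_t>1/2\ge e_{t-1}$, and $w_t=0$ otherwise. Then
\[
\alpha_t:=\mathbb P(a_t\ne w_t)=|e_t-w_t|\le2\Pi_t.
\]
Indeed, $\alpha_t\le2e_te_{t-1}$ if both $e_t$ and $e_{t-1}$ exceed $1/2$, and $\alpha_t\le2e_t(1-e_t)$ in the other cases.

Run a second copy of the tester on $w$. Give it the same resets, and the same transitions whenever the states and inputs agree. The two state-input pairs can differ at time $t$ only if the inputs have disagreed since the last reset. Each reset is independent of the past, so this has probability at most
\[
\theta_t:=\sum_{k=0}^t\delta^k\alpha_{t-k},\qquad\text{and}\qquad
\sum_{t<T}\theta_t\le4\sum_{t<T}\Pi_t.
\]
With $\nu_t:=\mathbb P(j_t\ne j)$, both $|F_t-F^j_t(w)|$ and $|G_t-G^j_t(w)|$ are thus at most $2(\theta_t+\nu_t)$.

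As a function of $(F_t,G_t,\Delta_t)\in[-1,1]^3$, the expression $\Phi_t$ has partial derivatives bounded by $1+4\beta$, $\beta$ and $2\beta$. By (b) and (c), it is nonnegative at $(F^j_t(w),G^j_t(w),w_t-w_{t-1})$. Hence, with $\alpha_{-1}:=0$,
\[
\Phi_t\ge-(2+10\beta)(\theta_t+\nu_t)-2\beta(\alpha_t+\alpha_{t-1}).
\]
Also $|\xi_t|\le2L/\delta$ and $\Cov(j_t,\xi_t)=\E[(j_t-j)(\xi_t-\E\xi_t)]$, so $\Xi_t\ge-8mL\nu_t/\delta$. Together with \eqref{eq_margin}, these bounds show that the sum in \eqref{eq_performance} is at least
\begin{multline*}
T\varepsilon\ell_j(\beta)+\varepsilon^2\big[2\beta L^2-8-48\beta\big]\sum_{t<T}\Pi_t\\
+\varepsilon\big[\gamma(1+\beta)-\varepsilon(2+10\beta+8\beta mL/\delta)\big]\sum_{t<T}\nu_t.
\end{multline*}
Both brackets are nonnegative by \eqref{eq_constants} and $\beta\ge1/N$. So $J^*(\beta)=\eta^{d_j}(\beta)$.

It remains to treat $I_0\cap[0,1/N)$. At $\beta=0$, the summand in \eqref{eq_performance} is $\varepsilon\E[j_t+\varepsilon f_{j_t}(q_t,a_t)]$. It is nonnegative because $f_0\ge0$ and $|\varepsilon f_j|\le1$. Thus $J^*(0)=\eta^{d_0}(0)=0$. If $\overline\beta_0>0$, then $J^*=\eta^{d_0}$ at both $0$ and $1/N$, and concavity gives equality between them.

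\emph{Step 4: No other stationary policy does better.}
Let $d\in\mathcal D$ and $\beta\ge1/N$. Under $d$, we have $e_t\to e$ for some $e$, so $\Pi_t\to e$ and $\Delta_t\to0$. Apply the coupling of Step~3 with the all-zero input. By (a), the limits of $\E|f_{j_t}(q_t,a_t)|$ and $\E|g_{j_t}(q_t,a_t)|$ are at most $e/(1-\delta)\le2e$. In the limit we therefore have
\[
\Phi_t\ge-(2+4\beta)e,\qquad \E|\xi_t|\le4Le,\qquad \Xi_t\ge-2m\,\E|\xi_t|\ge-8mLe.
\]
By \eqref{eq_constants}, the term $2\beta L^2e$ outweighs these losses. Hence
\begin{equation}\label{eq_stationary}
\eta^*(\beta)=\min_j\eta^{d_j}(\beta)
\end{equation}
for $\beta\ge1/N$. In particular, $d_0$ solves (P0) at $1/N$. It also does so at $0$, so concavity of $\eta^*$ extends \eqref{eq_stationary} to all $\beta\ge0$.

If $\beta\in W$, Step~3 gives $J^*=\eta^*$. If $\beta\notin W$, then \eqref{eq_beaten} and \eqref{eq_stationary} give $J^*<\eta^*$. So the stationarity set is $W$, and we may take $S_0=6|\mathcal Q|$.
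\end{proof}

Theorem~\ref{thm_main} shows that no computable test can turn Lemma~\ref{lem_dominance} into a necessary and sufficient condition.

\begin{corollary}\label{cor_undecidable}
(i) There is a fixed rational MDP with two actions for which it is undecidable, given a rational $\beta\ge0$, whether the solution of (P0) is optimal for (P1). For this MDP, no total computable function of $\beta$ bounds the shortest period of an improving deterministic periodic policy at all rational weights where one exists.

(ii) For rational MDPs with $S_0$ states and two actions, no algorithm distinguishes $\mathcal W(\mathcal M)=\{0\}$ from $\mathcal W(\mathcal M)=[0,\infty)$. It is also undecidable whether some policy has stagewise variance below $\min_{d\in\mathcal D}\sigma^d$.
\end{corollary}

\begin{proof}
(i) Let $\mathcal K\subset\{1,2,\dots\}$ be the halting set and put $\overline\beta:=1-\sum_{n\in\mathcal K}4^{-n}$. This number is upper semicomputable, so $[0,\overline\beta]$ is a stationarity set. Deciding which rationals it contains would compute $\overline\beta$, and hence $\mathcal K$. By Lemma~\ref{lem_periodic}, an improving periodic policy exists exactly when $\beta>\overline\beta$. Each deterministic periodic policy can be evaluated exactly, so a computable bound on the period would decide this inequality.

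(ii) Given a Turing machine, let $E_0$ consist of the pairs $(k,l)$ such that $k>0$ and either $l\ge0$ or the machine halts. This set is enumerable uniformly in the machine. It corresponds to $I_0=\{0\}$ if the machine halts, and to $I_0=[0,\infty)$ otherwise. With $m=0$ and $N=1$, the construction is effective, which proves the first claim.

In both cases, \eqref{eq_stationary} gives $\min_d\sigma^d=\delta/2$. If the machine does not halt, then $J^u(\beta)\ge\beta\delta/2$ for all $u$ and $\beta$, and letting $\beta\to\infty$ shows that no policy has smaller variance. If it halts, some periodic $u$ has $J^u(1)<\delta/2$. Since $J^u(0)\ge0$, its stagewise variance is $J^u(1)-J^u(0)<\delta/2$.
\end{proof}

\noindent\textbf{Remark~2.} For a rational MDP, the optimal policy of (P0) changes only at rational weights. In Corollary~\ref{cor_undecidable}(i), $J^*$ is a computable concave function that follows a rational line and leaves it at a noncomputable point.

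\section{Numerical Example}\label{sec_example}

The MDPs in Theorem~\ref{thm_main} are large, and the gains from nonstationarity in them are tiny. We now solve a small model in which the gain is substantial. A machine is good ($i=0$) or worn ($i=1$), and in each period it rests ($a=0$) or runs ($a=1$). The data are
\[
r(i,a)=a(3-i),\qquad p(1|i,a)=0.05+0.5\,i+0.1\,a.
\]
The policies that always run, never run, run only when good, and run only when worn have $(\mu^d,\sigma^d)$ equal to $(2.7,0.21)$, $(0,0)$, $(9/4,27/16)$ and $(1/4,7/16)$. Hence $\eta^*(\beta)=\min\{0.21\beta-2.7,\,0\}$.

The \emph{Sturmian schedule} of rate $\rho\in[0,1]$ ignores the state and plays $w_t=\lfloor(t+1)\rho\rfloor-\lfloor t\rho\rfloor$. Such sequences are known to be optimal in open-loop routing \citep{Hajek85} and as ground states of Ising chains \citep{Bak82}. Table~\ref{tab} evaluates several of them.

\begin{table}[htbp]
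\centering
\begin{tabular}{cccccc}
\toprule
$\rho$ & cycle & mean & stagewise variance & $J(10)$ & $J(90/7)$\\
\midrule
$1$ & $1$ & $27/10$ & $21/100$ & $-0.600$ & $0$\\
$2/3$ & $011$ & $13/7$ & $821/7350$ & $-0.740$ & $-0.421$\\
$1/2$ & $01$ & $17/12$ & $5/72$ & $-0.722$ & $-0.524$\\
$1/3$ & $001$ & $67/70$ & $183/4900$ & $-0.584$ & $-0.477$\\
$0$ & $0$ & $0$ & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{Periodic schedules. The stationary optima are $\eta^*(10)=-0.6$ and $\eta^*(90/7)=0$.}\label{tab}
\end{table}

Let $\mathsf S_\rho$ be the limiting empirical distribution of $\sum_{k\ge1}2^{-k}w_{t-k}$ along the schedule of rate $\rho$. This is the usual Sturmian measure, since every block of the schedule has the same frequency as its reversal. It has mean $\rho$ and is ergodic for the doubling map $x\mapsto2x\bmod1$ on $[0,1]$, where $1$ is kept fixed. We use the following theorem of \citet{Jenkinson07,Jenkinson08}.

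\begin{quote}
If $\mathsf m$ is a doubling-invariant probability measure with mean $\rho$, then $\int\varphi\,d\mathsf S_\rho\le\int\varphi\,d\mathsf m$ for every continuous convex $\varphi$.
\end{quote}

If $\varphi$ is a polynomial with $\varphi''>0$ on $[0,1]$, equality forces $\mathsf m=\mathsf S_\rho$. This follows by applying the theorem to $\varphi$ plus or minus a small multiple of any polynomial.

\begin{theorem}\label{thm_example}
The stationarity set of this MDP is $[0,750/91]\cup[290/9,\infty)$. For every $\beta$ in the gap, the Sturmian schedule of a unique rate $\rho(\beta)$ is optimal among all policies. The function $\rho(\beta)$ is continuous and takes every value in $(0,1)$. When it is irrational, no finite-memory policy, deterministic or randomized, is optimal.
\end{theorem}

\begin{proof}
Let $p_t:=\mathbb P(X_t=1)$ and $e_t:=\mathbb P(A_t=1)$. Writing $p_t=0.1+0.2x_t$, we have $x_{t+1}=(x_t+e_t)/2$ under every policy. Running with certainty costs $C(p_t)$, where $C(p):=\beta p(1-p)+p-3$.

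Consider first a fixed binary sequence $w$. Summing $(2x_{t+1})^k=(x_t+w_t)^k$ for $k=1,2,3$ shows that, up to bounded errors,
\[
\sum w_t=\sum x_t,\quad
\sum w_tx_t=\sum\frac{3x_t^2-x_t}2,\quad
\sum w_tx_t^2=\sum\frac{14x_t^3-9x_t^2+x_t}6.
\]
Since $C(0.1+0.2x)=\beta(0.09+0.16x-0.04x^2)+0.2x-2.9$, it follows that
\begin{equation}\label{eq_cubic}
\sum_{t<T}w_tC(p_t)=\sum_{t<T}\varphi_\beta(x_t)+O(1)
\end{equation}
uniformly in $w$, where
\[
\varphi_\beta(x):=\frac\beta{300}(x+90x^2-28x^3)-3x+0.3x^2.
\]
Note that $\varphi_\beta''>0$ on $[0,1]$. The schedule of rate $\rho$ has performance $\Psi_\beta(\rho):=\int\varphi_\beta\,d\mathsf S_\rho$.

Now take any policy and $\beta>1/3$. Put $\hat p_t:=\mathbb P(X_t=1|A_t=1)$, with $\hat p_t:=p_t$ if $e_t=0$. We have $|\hat p_t-p_t|\le1-e_t$ and $|C'|\le\beta+1$ on $[0,1]$. Conditioning the variance on $A_t$ gives
\begin{align}
\beta\sigma_t-\mu_t&=e_tC(\hat p_t)+\beta e_t(1-e_t)(3-\hat p_t)^2\notag\\
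&\ge e_tC(p_t)+(3\beta-1)e_t(1-e_t).\label{eq_feedback}
\end{align}
Draw independent bits $w_t$ with means $e_t$, and let $p^w_t$ and $x^w_t$ be the values generated by the fixed sequence $w$. Then $p^w_t$ has mean $p_t$ and is independent of $w_t$. Concavity of $C$ gives $e_tC(p_t)\ge\E[w_tC(p^w_t)]$.

Up to $O(2^{-t})$, the number $x^w_t$ has binary digits $w_{t-1},w_{t-2},\dots$. The doubling-invariant measures are the images of the shift-invariant measures under binary expansion. They therefore form a compact convex set, which contains every limit point of the time-averaged laws of $x^w_t$. By \eqref{eq_cubic}, \eqref{eq_feedback} and Jenkinson's theorem,
\[
J^*(\beta)=\min_{\rho\in[0,1]}\Psi_\beta(\rho)\qquad(\beta>1/3).
\]

A proper mixture of two Sturmian measures is not ergodic, so it is not Sturmian. Hence $\Psi_\beta$ is strictly convex. By compactness it is lower semicontinuous, and thus continuous. As it is affine in $\beta$, its unique minimizer $\rho(\beta)$ is continuous in $\beta$.

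The measure $\mathsf S_{1/n}$ is uniform on the points $2^k/(2^n-1)$, $0\le k<n$, and $\mathsf S_{1-1/n}$ is its reflection. Letting $n\to\infty$ gives the one-sided derivatives
\begin{align*}
\Psi_\beta'(0)&=\sum_{k\ge1}\varphi_\beta(2^{-k})=0.09\beta-2.9,\\
\Psi_\beta'(1)&=\sum_{k\ge1}\big[\varphi_\beta(1)-\varphi_\beta(1-2^{-k})\big]=\frac{91}{300}\beta-2.5.
\end{align*}
So $\rho(\beta)=1$ exactly when $\beta\le750/91$, and $\rho(\beta)=0$ exactly when $\beta\ge290/9$. By continuity, all intermediate rates occur in the gap. Always running is optimal at $\beta=0$ and at $\beta=1$, so by concavity it is also optimal for $\beta\le1/3$.

Finally, suppose that a policy is optimal at a weight in the gap. The inequalities above force every limit measure to be $\mathsf S_{\rho(\beta)}$, so the time average of $e_t$ tends to $\rho(\beta)$. They also force the time average of $e_t(1-e_t)$ to tend to zero. Under a finite-memory policy, the state and the memory form a finite Markov chain, so $e_t$ approaches a periodic sequence. This sequence must be binary, and hence $\rho(\beta)$ is rational. Under a stationary policy the sequence is constant, so $\rho(\beta)\in\{0,1\}$, which is impossible in the gap.
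\end{proof}

\section{Discussion and Conclusion}\label{sec_conclusion}

The two usual descriptions of steady-state variance agree on stationary policies but lead to different optimization problems. For deviations from the long-run mean, the constant pseudo mean of \citet{XiaMa23} suffices. For stagewise variance in rational MDPs, it suffices on an admissible set of weights, and every admissible set occurs. Periodic policies approach the optimal value at rate $O(1/T)$, but the exact optimality of a stationary policy is undecidable even under arbitrarily fast mixing.

Two questions remain open. The constant $S_0$ comes from a universal Diophantine equation and is very large, and we do not know how few states allow a noncomputable critical weight. Our construction also uses zero transition probabilities. We do not know whether the first critical weight $\overline\beta_0$ is computable when all transition probabilities are positive.

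\end{document}
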